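# Stochastic Learning Automata for Opportunistic Spectrum Access: Failure of the Uniform Start and a Repair for All Games with the Finite Improvement Property

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Wang, Wu, Anpalagan and Yao state that stochastic learning automata (SLA) with a small constant step size $b$ converge from the uniform start to a pure Nash equilibrium (NE) of their channel selection game, and of any exact potential game. We show that on an open set of channel selection games the probability of this event tends to zero with $b$. We then obtain a guarantee for the same update rule on a larger class of games. Each user builds its initial vector from a private random seed and stops after about $b^{-1}(\log(1/b))^{2/3}$ slots. In every finite game with the finite improvement property, and for almost every choice of seeds, the output is an exact pure NE except with probability $\exp(-b^{-1+o(1)})$. Averaged over the seeds, our error bound also vanishes, though only as a power of $1/\log(1/b)$. Payoff ties, user-specific rates and Markovian channel occupancy are allowed. In a stationary environment, convergence without stopping has probability tending to one if the equilibrium is strict or the game is the original channel selection game.

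**Index Terms**—Opportunistic spectrum access, distributed channel selection, stochastic learning automata, ordinal potential game, finite improvement property.

## I. INTRODUCTION

Opportunistic spectrum access requires secondary users to share channels whose availability they do not know, often without exchanging messages. Stochastic learning automata suit this task because a user stores one probability vector and observes only its own reward. The main theorem of Xu et al. [1, Theorem 6] asserts that, for a small step size $b$, such users converge to a pure NE of the channel selection game. The assertion is then extended to all exact potential games.

Two difficulties remain. First, the argument in [1] shows that a potential increases along an ordinary differential equation (ODE), but the ODE approximates the algorithm only over a limited horizon. From a common initial vector it leads to a symmetric mixed equilibrium, and a channel needed later can be lost while the users wait there. Secondly, the argument needs an exact potential. Unequal rates and unequal access probabilities destroy this structure, and both are left to future work in [1].

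This article resolves both difficulties without changing the update rule. Its contributions are the following.

- We give an explicit condition, satisfied by an open set of the games in [1], under which the original algorithm finds a NE with probability tending to **zero** (Theorem 1). A fixed random initialization with full support is not a general remedy (Theorem 2).
- With a widely dispersed private start and a deadline, the same rule outputs an exact pure NE in **every finite game with the finite improvement property**, with probability tending to one (Theorems 3 and 4). No genericity of the payoffs is required. For almost every seed the error is at most $\exp(-b^{-1+o(1)})$, and the exponent $-1$ cannot be improved in general (Proposition 2).
- In a stationary environment the deadline can be removed for strict equilibria, and for all channel selection games of [1], including those with ties (Theorem 5).

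Section II discusses earlier work and Section III fixes the model. Section IV presents the games and the negative results, and Section V gives the learning solution. Section VI contains examples and Section VII concludes. The longer proofs are in the appendices.

## II. RELATED WORK

The ODE analysis of SLA in games is due to Sastry, Phansalkar and Thathachar [2]. For fixed $b$, even a single automaton can be absorbed at an inferior action [3]. The meaningful reading of [1, Theorem 6] is therefore that the error probability vanishes as $b\to0$. Theorem 1 refutes this reading.

The closest global results use an exact potential. Kleinberg, Piliouras and Tardos [4] connect multiplicative updates in congestion games to weakly stable equilibria, which are pure for generic costs. Panageas and Piliouras [5] study pointwise convergence and basins of attraction of the same ODE. Héliou, Cohen and Mertikopoulos [6] treat exponential weights with bandit feedback. Without a potential, Hirota [7] certifies parts of the basin of a given strict NE.

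Bournez and Cohen [8] state hitting-time bounds for approximate, possibly mixed, equilibria under a perturbed rule, for a class that includes ordinal potential games. Learning automata have also been proposed for particular ordinal potential games [9], [10]. Theorem 1 excludes a general theorem for that class from the uniform start.

Other rules handle the still larger class of weakly acyclic games, using experimentation with stored payoff benchmarks [11] or perturbations with aspiration levels [12]. Our subject is the unperturbed rule of [1], [2]. To our knowledge, no guarantee for this rule covering all ordinal potential games, or even all exact potential games, has been established before.

Several ideas below are borrowed. That a lone switch in fictitious play is an improvement is the principle of Monderer and Sela, used by Berger [13] for two-player ordinal potential games. The replicator equation is related to best-reply dynamics in [14] and to piecewise linear flows in [15]. Its preservation of volume in logarithmic coordinates is classical [16].

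## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System model

There are $N\ge2$ users and $M\ge2$ channels. Let $\mathcal F_j$ be the history before slot $j\ge0$. Given $\mathcal F_j$, the users independently draw channels $a_n(j)$ from probability vectors $\mathbf p_n(j)$. User $n$ then observes a normalized reward $r_n(j)\in[0,1]$. Rewards of different users may be dependent.

We assume that $\mathbf E[r_n(j)\mid\mathcal F_j,a(j)]=u_n^j(a(j))$ for deterministic arrays $u^j$. We also assume that there are utilities $u_n(a)\in[0,1]$ and constants $A\ge0$, $0\le\rho<1$ with

$$\Big|\sum_{i<j}\big(u_n^i(a)-u_n(a)\big)\Big|\le Aj^\rho\qquad\text{for all }n,a,j. \tag{1}$$

The environment is *stationary* if the conditional law of the reward vector depends only on $a(j)$. This is the setting of [1], and then $A=\rho=0$.

Condition (1) also covers periodic primary traffic, and traffic driven by an exogenous irreducible finite Markov chain. In the latter case we condition on the path of the chain. Then (1) holds almost surely for any $\rho>1/2$, with $A$ depending on the path.

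### B. Problem formulation

With $\mathbf e_m$ the $m$th unit vector and $0<b<1$, the update rule of [1] is

$$\mathbf p_n(j+1)=\mathbf p_n(j)+b\,r_n(j)\big(\mathbf e_{a_n(j)}-\mathbf p_n(j)\big). \tag{2}$$

The task is to reach a pure NE of $u$ using (2).

Write $\mathbf P=(p_{nm})$, and let $h_{nm}(\mathbf P)$ be the expected utility of user $n$ on channel $m$ when the others follow $\mathbf P$. The mean ODE of (2) is the replicator equation

$$\dot{\mathbf Q}=F(\mathbf Q),\qquad F_{nm}(\mathbf P)=p_{nm}\sum_l p_{nl}\big(h_{nm}(\mathbf P)-h_{nl}(\mathbf P)\big). \tag{3}$$

Throughout, $\mathbf Q(0)=\mathbf P(0)$. In a stationary environment, the conditional mean increment of $\mathbf P(j)$ is $bF(\mathbf P(j))$.

We measure the distance to a pure profile $a$ by $X_a(\mathbf P)=\sum_n(1-p_{na_n})$. The union bound gives

$$|h_{nm}(\mathbf P)-u_n(m,a_{-n})|\le\sum_{k\ne n}(1-p_{ka_k})\le X_a(\mathbf P). \tag{4}$$

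The derivative of $X_a$ along (3) is

$$\Gamma_a(\mathbf P)=\sum_n p_{na_n}\sum_{l\ne a_n}p_{nl}\big(h_{nl}(\mathbf P)-h_{na_n}(\mathbf P)\big). \tag{5}$$

Let $u_{\min}=\min_{n,a}u_n(a)$. Let $\Delta$ be the smallest nonzero absolute change in a user's utility under its own deviation, with $\Delta=1$ if there is none. A pure NE is *strict* if every deviation causes a loss.

## IV. GAME-THEORETIC CHANNEL SELECTION

### A. Game model

Let $s_m$ be the number of users on channel $m$. In the game $\mathcal G_c$ of [1],

$$u_n(a)=\varphi_{a_n}(s_{a_n}),\qquad \varphi_m(k)=\theta_mR_mf(k)/k .$$

Here $\theta_m$ is the idle probability, $R_m\le1$ is the normalized rate, and $f$ accounts for contention. A contention that outlasts its slot is given reward zero. We take $\mathcal G_c$ to mean this game with each $\varphi_m$ positive and strictly decreasing.

An *improvement path* is a sequence of profiles in which, at each step, one user moves and strictly gains. A game has the *finite improvement property* (FIP) if all such paths are finite. Exact, weighted and ordinal potential games have the FIP [17]. The following examples use known potentials [18]–[20].

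**Proposition 1.** *The following games have the FIP, for positive parameters and access probabilities $\alpha_n\in(0,1)$.*

1. *User-specific rates: $u_n=\theta_{a_n}R_{na_n}f(s_{a_n})/s_{a_n}$. This includes $\mathcal G_c$.*
2. *Carrier sensing with unequal access probabilities and negligible overhead: $u_n=\theta_{a_n}R_{a_n}o_n/W_{a_n}$, where $o_n=\alpha_n/(1-\alpha_n)$ and $W_m=\sum_{k:a_k=m}o_k$.*
3. *Aloha on an undirected interference graph: $u_n=\theta_{a_n}R_{na_n}\alpha_n\prod_{k\sim n,\,a_k=a_n}(1-\alpha_k)$.*

*In each case, for almost every $(\theta_m)$ all pure NE are strict.*

*Proof:* Let user $n$ move. In case 1, the change in $\log u_n$ equals the change in
$$\sum_k\log(\theta_{a_k}R_{ka_k})+\sum_m\sum_{i=1}^{s_m}\log(f(i)/i).$$
In case 2, the change in $2o_n^2/u_n$ equals the change in
$$\sum_m\Big(W_m^2+\sum_{k:a_k=m}o_k^2\Big)\Big/(\theta_mR_m).$$
In case 3, put $c_k=-\log(1-\alpha_k)$. The change in $c_n\log u_n$ equals the change in
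$$\sum_kc_k\log(\theta_{a_k}R_{ka_k})-\sum_{\{i,k\}:\,i\sim k,\ a_i=a_k}c_ic_k.$$
Hence no improvement path repeats a profile. Finally, a tie forces some ratio $\theta_m/\theta_l$ with $m\neq l$ to take one of finitely many values. ∎

### B. Analysis of the original algorithm

For $\mathcal G_c$ and $x\in[0,1]$, define

$$\psi_m(x)=\mathbf E\,\varphi_m\big(1+\mathrm{Bin}(N-1,x)\big),\qquad D_m(x)=\mathbf E[\varphi_m(1+B)-\varphi_m(2+B)],$$

where $B\sim\mathrm{Bin}(N-2,x)$. Since $\psi_m'=-(N-1)D_m<0$, the function $\sum_m\int_0^{q_m}\psi_m$ has a unique maximizer $\mathbf q$ on the simplex. It is characterized by the existence of $v$ with

$$\psi_m(q_m)\le v\quad\text{for all }m,\qquad\text{with equality if }q_m>0. \tag{6}$$

Thus $\mathbf q$ is the unique symmetric equilibrium. Put $\lambda=\max_mq_mD_m(q_m)>0$.

**Theorem 1.** *Consider $\mathcal G_c$ in a stationary environment. Suppose that some channel $l$ is occupied in every pure NE and that*

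$$\varphi_l(1)<v-2\lambda. \tag{7}$$

*Let all users start from the same fixed positive vector, for example the uniform one. Then there are $C,\gamma>0$ such that, with probability at least $1-Cb^\gamma$:*

- *channel $l$ is selected only finitely often, and $\mathbf P(j)$ does not converge to a pure NE;*
- *the stopping rule of [1], which waits until every user has a component above $0.99$, does not return a NE.*

*The hypotheses hold on a nonempty open set of parameters.*

*Proof:* The probability bound is proved in Appendix A. The quantities $\mathbf q,v,\lambda$ are continuous in the parameters, and a profile that is not a NE remains so under small perturbations. The hypotheses are therefore open. Section VI gives instances. ∎

Random initial vectors remove the symmetry behind Theorem 1. A second obstruction remains when there are ties.

**Theorem 2.** *Consider $\mathcal G_c$ in a stationary environment with $N=4$, $M=3$, $f\equiv1$, unit rates and $\theta=(0.8,0.8,0.36)$. Let $\mathbf P(0)$ have any law of full support that does not depend on $b$. Then the probability that (2) converges to a pure NE stays bounded away from one as $b\to0$.*

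*Proof:* See Appendix A. ∎

## V. STOCHASTIC LEARNING SOLUTION FOR GAMES WITH THE FIP

### A. Algorithm description

The algorithm has a dispersion parameter $L$. A choice that needs no knowledge of the game, the environment or $N$ is

$$L=(\log(1/b))^{1/3}. \tag{8}$$

---

**Algorithm 1: SLA with a dispersed start**

1. User $n$ privately draws independent uniform seeds $\xi_{n1},\dots,\xi_{nM}\in[0,1]$ and sets $p_{nm}(0)=e^{L\xi_{nm}}/\sum_le^{L\xi_{nl}}$.
2. For $J=\lfloor L^2/b\rfloor$ slots, it draws a channel from $\mathbf p_n(j)$, observes its reward and applies (2).
3. It outputs a channel maximizing $p_{nm}(J)$.

---

For large $L$, the users are close to pure strategies most of the time, and the seeds make their changes of channel occur at separate times. The simultaneous updates then trace an improvement path, although nobody schedules the moves.

### B. Convergence towards NE

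We use the condition

$$b^{1-\rho}\le e^{-10NL^2}, \tag{9}$$

and write $\varepsilon(b,L)=\exp(-e^{-9NL^2}/b)$. Under (8), condition (9) holds for all small $b$, and $\varepsilon(b,L)=\exp(-b^{-1+o(1)})$. The norm $\|\cdot\|$ is the sum of the absolute values of the entries.

**Lemma 1.** *Assume (1) and (9), with $L$ larger than a constant depending only on $N,M,A$. From any initial state, with probability at least $1-\varepsilon(b,L)$,*

$$\max_{j\le J}\|\mathbf P(j)-\mathbf Q(bj)\|\le3e^{-NL^2}.$$

*Proof:* See Appendix B. ∎

**Lemma 2.** *If $a$ is a pure NE and $X_a(\mathbf Q(t_0))\le\eta$, then $X_a(\mathbf Q(t))\le2\eta$ for $t_0\le t\le t_0+1/(4\eta)$.*

*Proof:* By (4) and (5), $\dot X_a\le2X_a^2$. Hence $1/X_a$ decreases at rate at most 2. ∎

The next theorem is the main result.

**Theorem 3.** *Let the game have the FIP, and assume (1). There is a finite union $\mathcal H$ of hyperplanes with the following property. For every seed array $\xi\in[0,1]^{NM}\setminus\mathcal H$, there are a pure NE $a^*$ and constants $L_0,\gamma>0$ such that, whenever $L\ge L_0$ and (9) holds,*

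$$\Pr\{X_{a^*}(\mathbf P(J))\le e^{-\gamma L}\mid\xi\}\ge1-\varepsilon(b,L).$$

*In particular, under (8) and for almost every $\xi$, Algorithm 1 outputs $a^*$ except with probability at most $\exp(-b^{-1+o(1)})$ as $b\to0$.*

*Proof:* For a profile $a$, define $g(a)\in\mathbb R^{NM}$ by $g_{nm}(a)=u_n(m,a_{-n})$. For $y\in\mathbb R^{NM}$, let $\mathcal B(y)$ be the set of profiles $a$ with $y_{na_n}=\max_my_{nm}$ for all $n$. Call $\{y:y_{nm}=y_{nl}\}$, for $m\ne l$, a *tie hyperplane*.

*Step 1: the exceptional seeds.* Fix an improvement path $a^0,\dots,a^k$ with $k\ge1$. If step $i$ moves user $n$ from $m$ to $l$, put $\ell_i(y)=y_{nl}-y_{nm}$ and $H_i=\ker\ell_i$. Row $n$ of $g(a)$ does not depend on $a_n$, so

$$\ell_i(g(a^{i-1}))=\ell_i(g(a^i))>0. \tag{10}$$

Let $\pi_i$ be the linear projection onto $H_i$ along $g(a^{i-1})$. By (10), $g(a^i)\notin H_i$. Therefore $\pi_{i+1}$ maps $H_i$ bijectively onto $H_{i+1}$, and $\pi_k\cdots\pi_1$ maps $\mathbb R^{NM}$ onto $H_k$.

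It follows that the preimage under $\pi_k\cdots\pi_1$ of any tie hyperplane other than $H_k$ is a hyperplane. Let $\mathcal H$ be the union of these preimages over all improvement paths, together with the tie hyperplanes. By the FIP, this union is finite.

*Step 2: a piecewise linear path.* Fix $\xi\notin\mathcal H$. Set $t_0=0$ and $y(0)=\xi$, and write $\mathcal B(\xi)=\{a^0\}$.

Suppose that we have constructed $y$ on $[0,t_k]$ and an improvement path $a^0,\dots,a^k$ such that
$$y(t_k)=\pi_k\cdots\pi_1\xi,\qquad \mathcal B\big(y(t_k)+s\,g(a^k)\big)=\{a^k\}\ \text{ for small }s>0.$$
Continue $y$ with velocity $g(a^k)$ for as long as $\mathcal B(y)=\{a^k\}$. If this lasts forever, no entry grows faster than the largest entry of its row, so $a^k$ is a NE.

Otherwise, at a first time $t_{k+1}>t_k$, some entry catches up with the largest entry of its row. Its slope is strictly larger, so it defines an improving move to a profile $a^{k+1}$, and $y(t_{k+1})=\pi_{k+1}y(t_k)$. Since $\xi\notin\mathcal H$, this point lies on no other tie hyperplane. Thus $\mathcal B(y(t_{k+1}))=\{a^k,a^{k+1}\}$, and (10) gives the induction hypothesis for $k+1$.

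By the FIP, there are finitely many switches, and the last profile is a NE $a^*$. Fix a time $T>0$ after the last switch.

*Step 3: the ODE follows this path.* Put

$$y^L(t)=\xi+\int_0^th(\mathbf Q(Ls))\,ds .$$

By (3), row $n$ of $\mathbf Q(Lt)$ is proportional to $(\exp(Ly^L_{nm}(t)))_m$. The entries of $y^L$ are 1-Lipschitz. Let $z$ be any locally uniform subsequential limit of $y^L$ as $L\to\infty$.

The array $h(\mathbf Q)$ is the average of $g(a)$ under the product distribution $\mathbf Q$. Along the subsequence, near any time $t$, the probability of each profile outside $\mathcal B(z(t))$ tends to zero uniformly. Hence, almost everywhere in a neighborhood of $t$,

$$\dot z\in\operatorname{conv}\{g(a):a\in\mathcal B(z(t))\}. \tag{11}$$

Suppose that $z=y$ on $[0,t]$. If $\mathcal B(y(t))$ is a singleton, (11) extends the equality beyond $t$. Otherwise $t=t_k$ for some $k\ge1$. By (10) and (11), $\ell_k(z)$ then increases at a constant positive rate near $t_k$. So $\mathcal B(z)=\{a^k\}$ immediately after $t_k$, and (11) gives $\dot z=g(a^k)$ there. Again the equality extends.

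Thus $z=y$. By the Arzelà–Ascoli theorem, $y^L(T)\to y(T)$.

*Step 4: conclusion.* Let $4\gamma>0$ be the smallest lead of $a_n^*$ over another entry in row $n$ of $y(T)$, over all $n$. For large $L$,
$$X_{a^*}(\mathbf Q(LT))\le NMe^{-3\gamma L}\quad\text{and}\quad LT\le bJ\le L^2 .$$
By Lemmas 1 and 2, with probability at least $1-\varepsilon(b,L)$,

$$X_{a^*}(\mathbf P(J))\le2NMe^{-3\gamma L}+3e^{-NL^2}\le e^{-\gamma L}<1/2$$

for large $L$. On this event the output is $a^*$. ∎

The threshold $L_0$ depends on the seeds and on the game. Averaging over the seeds gives a uniform statement.

**Theorem 4.** *There are $C$ and $L_1$, depending only on $N,M,A$ and a positive lower bound for $\Delta$, with the following property. In every game with the FIP, under (1) and (9) with $L\ge L_1$, Algorithm 1 outputs a pure NE with probability at least $1-C(\log L)/L$. This probability includes the draw of the seeds.*

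*Proof:* See Appendix C. ∎

We next allow the updates to continue forever.

**Theorem 5.** *In the setting of Theorem 3, let the environment be stationary and apply (2) in all slots. After enlarging $L_0$, the following hold conditionally on $\xi$.*

1. *If $a^*$ is strict, then $\mathbf P(j)\to a^*$ with probability at least $1-2\varepsilon(b,L)$.*
2. *If the game is $\mathcal G_c$, with or without ties, then $\mathbf P(j)\to a^*$ with probability at least $1-\varepsilon(b,L)-8e^{-\gamma L}/\Delta$.*

*Proof:* See Appendix D. ∎

*Remark 1:* By part 2 and dominated convergence, the dispersed start with (8) makes (2) converge to a pure NE of every $\mathcal G_c$ with probability tending to one. This is the conclusion sought in [1, Theorem 6]. Part 1 gives the same conclusion for the three models of Proposition 1, for almost all idle probabilities.

**Proposition 2.** *Let the environment be stationary with $u_{\min}>0$, and let $L$ be sufficiently large. For every seed array and every profile $a$, the probability that $a$ is both the output of Algorithm 1 and the limit of the continued updates is at least*

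$$\frac14\exp\Big(-\frac{4N(L+\log M)}{b\,u_{\min}}\Big).$$

*Proof:* Consider the auxiliary process in which $a$ is forced in every slot, with expectation $\tilde{\mathbf E}$. Put $W=\prod_{j,n}p_{na_n}(j)$. In the true process, the probability that $a$ is always played and the rewards lie in an event $E$ is $\tilde{\mathbf E}[W1_E]$.

In the auxiliary process, $p_{na_n}(j)$ is nondecreasing and at least $e^{-L}/M$, and
$$\tilde{\mathbf E}[1-p_{na_n}(j)]\le(1-bu_{\min})^j.$$
On $[e^{-L}/M,1]$, convexity gives $\log(1/p)\le2(L+\log M)(1-p)$. Hence
$$\tilde{\mathbf E}\log(1/W)\le\Lambda:=\frac{2N(L+\log M)}{bu_{\min}}.$$
By Markov's inequality, $W\ge e^{-2\Lambda}$ with auxiliary probability at least $1/2$. The auxiliary process converges to $a$ almost surely, and for large $L$ it has $X_a(\mathbf P(J))<1/2$ with probability at least $3/4$. Intersecting these events proves the bound. ∎

Thus, in such an environment, if some profile is not a NE, the error under (8) in Theorem 3 and in part 1 of Theorem 5 is exactly $\exp(-b^{-1+o(1)})$.

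## VI. EXAMPLES AND DISCUSSION

### A. Failure with negligible contention overhead

Take $N=11$, $M=6$, $f\equiv1$, unit rates, $\theta_1=\dots=\theta_5=0.8$ and $\theta_6=0.28$. If channel 6 is empty, some user earns at most $0.8/3<0.28$. So every pure NE uses channel 6.

For $f\equiv1$ and unit rates, binomial summation gives

$$\psi_m(x)=\theta_m\frac{1-(1-x)^N}{Nx},\qquad D_m(x)=\theta_m\frac{1-(1-x)^N-Nx(1-x)^{N-1}}{N(N-1)x^2}.$$

The vector $\mathbf q=(\frac15,\dots,\frac15,0)$ satisfies (6), with $v>0.3323$ and $\lambda<0.0247$. Hence $v-2\lambda>0.2829>\varphi_6(1)$, and Theorem 1 applies. By openness, it also applies to the contention model of [1] with sufficiently short mini-slots.

### B. Failure by an arbitrarily large factor

Take $N=2k+1$, $M=3$, $f(s)=s2^{1-s}$, unit rates, $\theta_1=\theta_2=\theta$ and $\theta_3=\frac\theta4(9/16)^k$. Then

$$\mathbf q=(\tfrac12,\tfrac12,0),\qquad v=\theta(9/16)^k,\qquad 2\lambda=2v/3,$$

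so (7) holds for $l=3$. If channel 3 is empty, some user earns at most $\theta2^{-k}$, and moving multiplies its throughput by at least $\frac14(9/8)^k$.

This factor exceeds one for $k\ge12$ and is unbounded in $k$. With the uniform start, therefore, no fixed multiplicative approximation to a NE can be guaranteed, even with three channels.

### C. Limitations

These results concern small step sizes, and they do not contradict the simulations in [1], which use other parameters. Condition (9) is conservative, and the constants in Theorem 4 grow rapidly with the size of the game. We claim no running time polynomial in $N$ and $M$. We also make no claim about indefinite updating in nonstationary environments, or at non-strict equilibria of games other than $\mathcal G_c$.

## VII. CONCLUSION

An exact potential does not ensure that SLA started from the uniform vector reach a pure NE, even as the step size vanishes. With a dispersed private start and a deadline, the finite improvement property suffices for the same update rule to succeed with probability tending to one. This covers all finite exact and ordinal potential games, including channel selection with user-specific rates. Finding practical step-size bounds for particular channel models remains open.

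## APPENDIX A
## PROOFS OF THEOREMS 1 AND 2

**Lemma 3.** *In a stationary environment with $u_{\min}>0$, the conditional probability given $\mathcal F_j$ that user $n$ selects $m$ in some slot $i\ge j$ is at most $p_{nm}(j)/(bu_{\min})$.*

*Proof:* Up to the first such selection, $p_{nm}(i)=p_{nm}(j)\prod_{j\le k<i}(1-br_n(k))$. The right side has conditional expectation at most $p_{nm}(j)(1-bu_{\min})^{i-j}$. This bounds the probability that the first selection occurs in slot $i$. Sum over $i$. ∎

*Proof of Theorem 1:* Constants $C,c>0$ do not depend on $b$, and it suffices to treat small $b$.

*The ODE limit.* By symmetry, all rows of $\mathbf Q(t)$ equal one positive vector $\mathbf x(t)$. Let $V=\sum_{m:q_m>0}q_m\log(q_m/x_m)\ge0$. By (6),

$$\dot V=\sum_m(x_m-q_m)\psi_m(x_m)\le\sum_m(x_m-q_m)\big(\psi_m(x_m)-\psi_m(q_m)\big)\le-c\|\mathbf x-\mathbf q\|^2 .$$

So $\|\mathbf x-\mathbf q\|^2$ is integrable. It is also Lipschitz in $t$, and hence $\mathbf Q(t)\to\mathbf P^*=(\mathbf q,\dots,\mathbf q)$.

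*The linearization.* Consider the Jacobian of $F$ at $\mathbf P^*$ on the space of arrays with zero row sums. Let $S$ be the support of $\mathbf q$. Each coordinate $p_{nm}$ with $m\notin S$ is a left eigenvector, with eigenvalue $\varphi_m(1)-v\le0$.

On the common kernel of these coordinates, the Jacobian is the restriction of

$$(I-\mathbf 1\mathbf 1^{\mathsf T})\otimes(\Sigma D),\qquad \Sigma=\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^{\mathsf T},\quad D=\operatorname{diag}(D_m(q_m)),$$

where $\Sigma$ and $D$ are indexed by $S$. Indeed, $h_{nm}(\mathbf P^*)=v$ on $S$, and $\partial h_{nm}/\partial p_{km}=-D_m(q_m)$ for $k\ne n$.

The first factor has eigenvalues $1$ and $1-N$. The matrix $\Sigma D$ is similar to $D^{1/2}\Sigma D^{1/2}$, whose eigenvalues lie in $[0,\lambda]$ because $0\preceq\Sigma\preceq\operatorname{diag}(\mathbf q)$. All eigenvalues of the Jacobian are thus real and at most $\lambda$.

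By (7), we can choose $\lambda'>\lambda$ and $\mu$ with $2\lambda'<\mu<v-\varphi_l(1)$. Take an inner product adapted to the Jacobian, using a rescaled Jordan basis, and denote its norm by $|\cdot|$. There is then $\delta>0$ such that all states $\mathbf P,\mathbf P'$ within $2\delta$ of $\mathbf P^*$ satisfy

$$\langle F(\mathbf P)-F(\mathbf P'),\mathbf P-\mathbf P'\rangle\le\lambda'|\mathbf P-\mathbf P'|^2,\qquad F_{nl}(\mathbf P)\le-\mu p_{nl}. \tag{12}$$

Shrink $\delta$ so that the entries of any array of norm at most $2\delta$ are at most $1/4$ in absolute value. Choose $t_0$ with $|\mathbf Q(t)-\mathbf P^*|\le\delta$ for $t\ge t_0$, and put $j_0=\lceil t_0/b\rceil$.

*The users separate slowly.* Let $Z_j=\mathbf P(j)-\mathbf Q(bj)$, and let $\tau$ be the first $j$ with $|Z_j|>\delta$. Increments are $O(b)$ and the one-step Euler error is $O(b^2)$, so

$$\mathbf E[|Z_{j+1}|^2\mid\mathcal F_j]\le|Z_j|^2+2b\langle Z_j,F(\mathbf P(j))-F(\mathbf Q(bj))\rangle+Cb^2 .$$

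Use the Lipschitz continuity of $F$ for $j<j_0$, and (12) for $j_0\le j<\tau$. Iteration gives $\mathbf E|Z_{j\wedge\tau}|^2\le Cb\,e^{2\lambda'bj}$.

Choose $\nu$ with $1/\mu<\nu<1/(2\lambda')$, and put $j_1=\lceil\nu b^{-1}\log(1/b)\rceil$. Then

$$\Pr\{\tau\le j_1\}\le Cb^{1-2\lambda'\nu}.$$

*Channel $l$ is lost first.* The second inequality in (12) gives
$$\mathbf E[p_{nl}(j_1)1_{\{\tau>j_1\}}]\le(1-\mu b)^{j_1-j_0}\le Cb^{\mu\nu}.$$
Apply Lemma 3. Outside an event of probability at most $C(b^{1-2\lambda'\nu}+b^{\mu\nu-1})$, we have $\tau>j_1$ and nobody selects $l$ from slot $j_1$ on. Both exponents are positive.

On the remaining event, $p_{nl}(j)\le1/4$ for all $n$ and all $j\ge j_1$. So neither a pure limit nor an output after slot $j_1$ can be a NE.

Up to slot $j_1$, all rows are entrywise within $1/4$ of a common vector. An output in that period therefore puts all users on one channel. If it were a NE, it would be the symmetric equilibrium $\mathbf q$. But (6) and (7) give $q_l=0$, whereas every pure NE uses $l$. ∎

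*Proof of Theorem 2:* Let $\mathbf P^\circ$ put users 1, 2 and 4 on channels 1, 2 and 3 respectively, and give user 3 the vector $(\frac12,\frac12,0)$. The rows of $h(\mathbf P^\circ)$ are

$$(0.6,\tfrac13,0.18),\quad(\tfrac13,0.6,0.18),\quad(0.4,0.4,0.18),\quad(\tfrac13,\tfrac13,0.36).$$

Neither pure profile in the support of $\mathbf P^\circ$ is a NE, since user 4 can move and earn $0.4$.

Let $Y$ be the sum of the entries of $\mathbf P$ that vanish at $\mathbf P^\circ$. On a small neighborhood $U=\{Y<\delta,\ |p_{31}-\frac12|<\delta\}$, the displayed payoffs show that $Y$ has drift at most $-\kappa bY$, for some $\kappa>0$. Moreover $|F_{31}|\le CY$, because $F_{31}=0$ when $Y=0$.

Start with $Y<\eta$ and $|p_{31}-\frac12|<\eta$. Let $\tau$ be the exit time from $U$, and put $j_1=\lceil b^{-3/2}\rceil$. Up to time $\tau\wedge j_1$:

- $Y$ is a supermartingale, so it reaches $\delta$ with probability at most $\eta/\delta$;
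- the accumulated absolute drift of $p_{31}$ has expectation at most $C\eta/\kappa$;
- the martingale part of $p_{31}$ has variance at most $j_1b^2\to0$.

By the Markov and Doob inequalities, a small fixed $\eta$ gives $\Pr\{\tau\le j_1\}\le1/4$ for all small $b$.

Also $\mathbf E[Y(j_1)1_{\{\tau>j_1\}}]\le(1-\kappa b)^{j_1}=o(b)$. By Lemma 3, with probability at least $1/2$ we have $\tau>j_1$ and no action counted in $Y$ is selected again. Then $Y$ stays below $\delta<1$, and any pure limit lies in the support of $\mathbf P^\circ$.

These bounds are uniform over an open set of initial states, which has positive probability under any law of full support. ∎

## APPENDIX B
## PROOF OF LEMMA 1

For a real payoff array $w$ with largest absolute entry $|w|_\infty$, put

$$F_n^w(\mathbf P)=\sum_a\Big(\prod_kp_{ka_k}\Big)w_n(a)(\mathbf e_{a_n}-\mathbf p_n).$$

This is linear in $w$, and $F^u=F$. On the state space, $\|F^w\|\le2N|w|_\infty$, and $F^w$ has Lipschitz constant at most $3N|w|_\infty$. Write

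$$\mathbf P(j)=\mathbf P(0)+b\sum_{i<j}F(\mathbf P(i))+b\sum_{i<j}F^{u^i-u}(\mathbf P(i))+\mathbf M(j),$$

where $\mathbf M$ is a martingale. Set $\eta=e^{-4NL^2}$. We bound three errors by $\eta$.

*Noise.* Each increment of an entry of $\mathbf M$ lies in a predictable interval of length $b$. By the maximal Azuma–Hoeffding inequality,

$$\Pr\Big\{\max_{j\le J}\|\mathbf M(j)\|>\eta\Big\}\le2NM\exp\Big(-\frac{2\eta^2}{N^2M^2L^2b}\Big).$$

For large $L$ this is at most $\varepsilon(b,L)$, since (9) gives $e^{-9NL^2}/b\ge e^{NL^2}$.

*Variation of the environment.* Put $w^j=\sum_{i<j}(u^i-u)$. Summation by parts gives

$$\sum_{i<j}F^{u^i-u}(\mathbf P(i))=F^{w^j}(\mathbf P(j))-\sum_{i<j}\Big[F^{w^{i+1}}(\mathbf P(i+1))-F^{w^{i+1}}(\mathbf P(i))\Big].$$

We have $\|\mathbf P(i+1)-\mathbf P(i)\|\le2Nb$. By (1), $b$ times the norm of this sum is at most

$$bAJ^\rho(2N+6N^2L^2)\le8AN^2L^4b^{1-\rho}\le\eta$$

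for large $L$.

*Discretization.* The one-step Euler error of $\mathbf Q$ is at most $3N^2b^2$. Over $J$ steps it totals at most $3N^2L^2b\le\eta$ for large $L$.

The discrete Gronwall inequality now bounds $\|\mathbf P(j)-\mathbf Q(bj)\|$ by $3\eta e^{3NbJ}\le3e^{-NL^2}$. ∎

## APPENDIX C
## PROOF OF THEOREM 4

Here $\Delta\le1$ denotes the given lower bound. Put $w=3\log L$, $\eta=NMe^{1-w}$ and $K=3(4/\Delta)^{M^N}$. Implied constants and lower bounds on $L$ depend only on the parameters named in the theorem.

*Most seeds avoid simultaneous switches.* Define the scores
$$Y(t)=L\xi+\int_0^th(\mathbf Q(s))\,ds.$$
Row $n$ of $\mathbf Q$ is proportional to $(e^{Y_{nm}})_m$, so $Y$ solves an autonomous ODE. Its divergence is zero, since $h_{nm}$ does not depend on row $n$. By Liouville's theorem, $Y(t)$ has density at most $L^{-NM}$. It is supported in $[0,L+t]^{NM}$.

A *difference* is a function $Y_{nm}-Y_{nl}$ with $m<l$. Call $\xi$ *good* if no difference lies in $[-w,w]$ at time 0, and no two differences lie in $[-w,w]$ simultaneously during $[0,KL]$.

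The first requirement fails with probability $O(w/L)$. Differences are 1-Lipschitz in time. So if the second requirement fails, two differences lie in $[-2w,2w]$ at one of the $O(L/w)$ multiples of $w$ in $[0,KL]$.

Any two differences are linearly independent. The density bound therefore gives probability $O(w^2/L^2)$ at each such time. Hence $\xi$ is good with probability $1-O(w/L)$.

*Good seeds give an improvement path.* Fix a good seed, and call the channel with the largest score of a user its *leader*. Let $I\subset[0,KL]$ be a maximal interval on which a difference of user $n$ lies in $[-w,w]$. The difference enters this range from outside.

On $I$, the leaders of the other users are fixed and lead by more than $w$. By (4), the derivative of the difference is within $2\eta$ of the corresponding payoff difference $d$ against those leaders. For large $L$ there are two cases.

- If $d=0$, the difference stays above $w-1$ in absolute value, because $2\eta KL<1$.
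- If $d\ne0$, it moves with the sign of $d$ at speed at least $\Delta/2$. Then $I$ has length at most $4w/\Delta<L$, and the difference crosses zero unless $I$ ends at $KL$.

Thus leaders change one at a time, and every change is a strict improvement.

Suppose that a leader leads by less than $w-1$ at a time $t\le(K-1)L$. Then the second case applies, and the two channels concerned remain the top two throughout $I$. A change of leader therefore occurs at distance less than $L$ from $t$.

Consequently, at any time $t\le(K-1)L$ at distance at least $L$ from all changes, the profile $a$ of leaders satisfies

$$X_a(\mathbf Q(t))\le\eta. \tag{13}$$

*The path reaches a NE in time.* Suppose that a profile $a$ that is not a NE begins to lead at time $t$, and that user $n$ gains by moving to $l$. Put $t'=(t+2L)(1+2/\Delta)$, and assume $t'\le(K-1)L$.

If no change occurred in $(t,t']$, then (4) and (13) would make $Y_{na_n}-Y_{nl}$ decrease at rate at least $\Delta/2$ on $[t+L,t'-L]$. It starts there at a value of at most $t+2L$, so it would reach zero, a contradiction. Hence the next change occurs by time $t'$, and $t'+2L\le(4/\Delta)(t+2L)$.

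An improvement path has fewer than $M^N$ steps. By induction, all these times are at most $(K-1)L$, and a NE $a^*$ begins to lead at a time $t^*$ with $t^*+2L\le2L(4/\Delta)^{M^N}$.

No further change is possible in $[0,KL]$, so (13) holds at time $t^*+L$. For large $L$ we have $KL\le bJ\le L^2\le1/(4\eta)$. Lemmas 1 and 2 give
$$X_{a^*}(\mathbf P(J))\le2\eta+3e^{-NL^2}<1/2,$$
except with probability $\varepsilon(b,L)\le\exp(-e^{NL^2})$. ∎

## APPENDIX D
## PROOF OF THEOREM 5

Write $X=X_{a^*}$ and $\delta=\Delta/8$. Call a deviation $(n,l)$ from $a^*$ *inferior* if it strictly lowers the utility of user $n$, and *tied* otherwise. Let $X^-$ be the sum of $p_{nl}$ over the inferior deviations. In both parts of the theorem, we claim that

$$\Gamma_{a^*}(\mathbf P)\le-\tfrac{\Delta}{2}X^-\qquad\text{whenever }X\le\delta. \tag{14}$$

For an inferior deviation, (4) gives $h_{nl}-h_{na_n^*}\le-3\Delta/4$.

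Tied deviations arise only in part 2. Let $s_m$ be the loads at $a^*$, and let $v^*$ be the smallest utility at $a^*$. Then $\varphi_l(s_l+1)\le v^*$ whenever $s_l<N$. For the channel of a user earning $v^*$ this follows from monotonicity, and for the other channels from the equilibrium condition of that user.

A tied deviation of user $n$ from $m$ to $l$ must therefore satisfy $\varphi_m(s_m)=\varphi_l(s_l+1)=v^*$. By strict monotonicity, every deviation out of $l$ and every deviation into $m$ is inferior.

So, unless another user draws an inferior deviation, nobody leaves $l$ and nobody enters $m$. In that case user $n$ would earn at most $v^*$ on $l$ and at least $v^*$ on $m$. Hence $h_{nl}-h_{nm}\le X^-$. Substituting in (5),

$$\Gamma_{a^*}\le XX^--\tfrac78\cdot\tfrac{3\Delta}4X^-\le-\tfrac\Delta2X^-,$$

which proves (14).

Write $X_j=X(\mathbf P(j))$. Condition on $\mathcal F_J$, on the event $X_J\le e^{-\gamma L}\le\delta/2$ supplied by Theorem 3. Let $\sigma$ be the first $j\ge J$ with $X_j>\delta$. By (14), $(X_{j\wedge\sigma})_{j\ge J}$ is a bounded nonnegative supermartingale.

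*Part 1.* Here $X^-=X$. By (14), $\sum_{J\le j<\sigma}X_j$ has finite expectation. So $X_j\to0$ almost surely on $\{\sigma=\infty\}$.

By (2), the increment of $x_n=1-p_{na_n^*}$ is at most $b$ in absolute value, and its conditional second moment is at most $b^2x_n(1-x_n)$. Put $\beta=\Delta/(2N)$ and $\zeta=\beta(X_{j+1}-X_j)/b$. Then $|\zeta|\le1$, so $e^\zeta\le1+\zeta+\zeta^2$. For $J\le j<\sigma$ this gives

$$\mathbf E[e^\zeta\mid\mathcal F_j]\le1-\beta\tfrac\Delta2X_j+\beta^2NX_j=1 .$$

The maximal inequality for the supermartingale $\exp(\beta X_{j\wedge\sigma}/b)$ yields
$$\Pr\{\sigma<\infty\}\le\exp\big(-\Delta^2/(32Nb)\big).$$
This is at most $\varepsilon(b,L)$ for large $L$.

*Part 2.* The maximal inequality for $X_{j\wedge\sigma}$ gives $\Pr\{\sigma<\infty\}\le8e^{-\gamma L}/\Delta$.

For $J\le j<\sigma$, the profile $a^*$ is drawn with conditional probability at least $1/2$. In that case $X_{j+1}-X_j=-b\sum_nr_n(j)x_n$. By Jensen's inequality,

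$$\mathbf E[(X_{j+1}-X_j)^2\mid\mathcal F_j]\ge\tfrac12b^2u_{\min}^2X_j^2 .$$

The squared increments of a bounded supermartingale have finite expected sum. Since $u_{\min}>0$ in $\mathcal G_c$, it follows that $\sum_{J\le j<\sigma}X_j^2<\infty$ almost surely. Hence $X_j\to0$ on $\{\sigma=\infty\}$.

Adding the error $\varepsilon(b,L)$ of Theorem 3 completes both parts. ∎
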